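# An Exact Characterization of the Center Manifold Dynamics that Guarantee Stability under Event-triggered and Aperiodic Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Reduction Theorem decides the stability of a feedback loop with critical eigenvalues from its reduced dynamics $\dot y=g(y)$. We determine which $C^2$ reduced dynamics guarantee that local asymptotic stability survives digital implementation, whichever plant and controller produce them. The criterion is the existence of a Lyapunov function with $\langle\nabla V,g\rangle<-c|y|^\nu|\nabla V||g|$. Here $\nu=1$ for $C^2$ loops whose critical modes are uncontrollable, and $\nu=0$ for Lipschitz plants and controllers with a $C^2$ closed loop. If the criterion holds, every such loop remains asymptotically stable under small delays, and under a triggering rule that has a positive minimum inter-event time and does not involve the center manifold. If it fails, we construct a loop, as smooth as $g$, that is not asymptotically stable at any sufficiently high sampling rate once the sampling intervals may vary by a prescribed, arbitrarily small fraction. If it fails for $\nu=0$, there is also a loop whose Lipschitz plant cannot be stabilized by any piecewise constant input with a bounded update rate. Necessity refers to the class of all loops with the given reduced dynamics, and not to each loop separately.

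## I. Introduction

In event-triggered control, the input is held constant until the measurement error reaches a threshold [2], [3]. A satisfactory design preserves the asymptotic stability of the continuous-time loop and keeps the inter-event times away from zero. For Lipschitz loops that are exponentially stable, fast sampling achieves both goals [5]. Without exponential stability, the general theory gives practical stability [4], and asymptotic stability is obtained under additional Lyapunov inequalities [6]–[8].

Systems with center manifolds are the basic case in which exponential stability is unavailable. Saradagi, Muralidharan, Mahindrakar and Tallapragada [1] initiated their event-triggered control. Their main results assume that the critical linear part is zero and that the reduced vector field satisfies
$$|g(y)|\le k_5|y|^p,\qquad y^\top g(y)\le-k_6|y|^{p+1}. \tag{1}$$
They obtain asymptotic stability with a minimum inter-event time for linear controllers of a special structure, and ultimate boundedness for other controllers. These rules use the center manifold or an approximation of it. The relaxation of the controller structure is left open in [1]. Behind that problem lies a more basic one. In continuous time, stability of the reduced system is all that is needed. What takes its place when the controller is sampled?

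The closest general result is due to Proskurnikov and Mazo [9]. They obtain positive dwell times from a Lyapunov function for the full system whose gradient is Lipschitz, dominates the closed-loop vector field in norm, and makes a uniformly obtuse angle with it. The last requirement is the angle condition from the theory of gradient-like systems [10], [11]. The conditions in [1] and [6]–[9] are sufficient ones. To our knowledge, none of them has been shown to be forced by stability under sampling.

The main contribution of this work is a condition on $g$ that is necessary and sufficient for all loops with reduced dynamics $g$ to tolerate sampling (Theorem 1). It is an angle condition, weighted by $|y|$ for the smooth loops with uncontrollable critical modes considered in [1]. The result is local and has three parts.

1. Under the condition, one triggering rule gives asymptotic stability and a minimum inter-event time, with no restriction on the controller structure. Since (1) implies the condition, this settles the problem left open in [1].
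2. Conversely, an explicit linear filter converts sampling jitter into an arbitrary small relative perturbation of $g$. Stability of this one test loop under jitter forces the Lyapunov function to exist.
3. For Lipschitz plants, redesign cannot replace the unweighted condition. If the condition fails, some plant with reduced dynamics $g$ defeats every piecewise constant input with a bounded update rate.

Section II contains notations and preliminaries. Section III sets up the problem and states the theorem. The three parts are proved in Sections IV, V and VI. Examples are presented in Section VII and concluding remarks in Section VIII.

## II. Notations and Preliminaries

We denote by $|\cdot|$ the Euclidean norm (the Frobenius norm for matrices), by $\mathcal B_r$ the closed ball of radius $r$ about the origin, and by $(y;v)$ the concatenation of two vectors. Differential inequalities hold almost everywhere. The letter $C$ denotes constants that may change from line to line.

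**Definition 1.** The origin is *asymptotically stable* for a family of trajectories if for each $r>0$ there is $\delta>0$ with the following property. Every trajectory of the family whose initial state (or initial history) has norm less than $\delta$ exists for all $t\ge0$, remains in $\mathcal B_r$ and tends to the origin.

**Definition 2 (Angle condition).** Let $g$ be Lipschitz near $0\in\mathbb R^k$, with $g(0)=0$, and let $\nu\in\{0,1\}$. The field $g$ satisfies the *angle condition of order $\nu$* if there are $c>0$ and a positive definite $C^1$ function $V$ such that, for all small $y\ne0$,
$$\langle\nabla V(y),g(y)\rangle<-c\,|y|^\nu\,|\nabla V(y)|\,|g(y)|. \tag{2}$$

The condition of order 0 implies that of order 1. We shall use (2) through the inclusion
$$\dot y\in g(y)+\varepsilon|y|^\nu|g(y)|\,\mathcal B_1. \tag{3}$$

**Lemma 1.** *The angle condition of order $\nu$ holds if and only if the origin is asymptotically stable for the solutions of (3), for some $\varepsilon>0$.*

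*Proof.* If (2) holds, $V$ is a strict Lyapunov function for (3) with $\varepsilon=c$. For the converse we use the following theorem [13] (see also [14]). If the origin is asymptotically stable for a locally Lipschitz inclusion with nonempty compact convex values, then near the origin there is a smooth positive definite $V$ with $\langle\nabla V(y),p\rangle\le-V(y)$ for every admissible velocity $p$. For (3), maximizing over $p$ gives (2) with $c=\varepsilon$. ∎

## III. Problem Setup

### A. Loops with given reduced dynamics

A *loop* consists of a plant $\dot x=f(x,u)$ and a controller $u=K(x)$, both Lipschitz near the origin, with $f(0,0)=0$ and $K(0)=0$. We require the closed-loop field $F(x)=f(x,K(x))$ to be $C^2$. We also require that, in suitable linear coordinates $x=(y;v)$ with $y\in\mathbb R^k$,
$$DF(0)=\operatorname{diag}(A_1,A_K),$$
where the eigenvalues of $A_1$ have zero real parts and $A_K$ is Hurwitz. The block $v$ may be absent. We write $f=(f_1;f_2)$ and $F=(F_1;F_2)$ accordingly.

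By the center manifold theorem [15], there is a $C^2$ map $h$ with $h(0)=0$ and $Dh(0)=0$ such that, near the origin,
$$F(y,h(y))=\big(g(y);\,Dh(y)g(y)\big),\qquad g(y)\triangleq F_1(y,h(y)). \tag{4}$$
The Reduction Theorem states that the origin is asymptotically stable for $F$ if and only if it is so for the *reduced field* $g$.

**Definition 3.** The class $\mathcal L_0(g)$ consists of all loops that have $g$ as a reduced field. The subclass $\mathcal L_1(g)$ consists of those for which $f$ and $K$ are $C^2$ and $\frac{\partial f_1}{\partial u}(0,0)=0$.

The last equality says that the critical modes are uncontrollable, which is the setting of [1].

### B. Event-based control and measurement errors

A *sampling sequence* $0=t_0<t_1<\cdots$ is finite or tends to infinity. On $[t_i,t_{i+1})$ the input is $K(x(t_i))$. With $e(t)=x(t_i)-x(t)$, the loop becomes
$$\dot x=f(x,K(x+e)). \tag{5}$$
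We use the triggering rule
$$t_{i+1}=\inf\{t>t_i:\ |e(t)|>\sigma|F(x(t))|\}. \tag{6}$$
It compares the error with the closed-loop velocity, as is done for linear consensus in [12]. Neither $h$ nor $V$ appears in it.

For $\alpha\in(0,1)$, let $\mathcal S(\tau,\alpha)$ be the set of infinite sampling sequences with $|t_{i+1}-t_i-\tau|\le\alpha\tau$ for all $i$. A *delay bounded by $\tau$* means that $u(t)=K(x(t-d(t)))$, with $d$ measurable and $0\le d\le\tau$.

**Definition 4.** A plant is *stabilizable at a bounded update rate* if there is an integer $N$ with the following property. For each $r>0$, every sufficiently small initial state can be steered asymptotically to the origin, within $\mathcal B_r$, by a piecewise constant input with at most $N$ updates in any time interval of length one.

No feedback structure is imposed here. Any stabilizing zero-order-hold design with a uniform minimum inter-event time, or a uniform average dwell time, yields this property.

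### C. Main result

**Theorem 1.** *Let $g$ be $C^2$ near $0\in\mathbb R^k$, with $g(0)=0$ and all eigenvalues of $Dg(0)$ on the imaginary axis. Fix $\nu\in\{0,1\}$ and $\alpha\in(0,1)$. The following are equivalent.*

*(a) The field $g$ satisfies the angle condition of order $\nu$.*

*(b) For every loop in $\mathcal L_\nu(g)$ there is $\sigma>0$ such that the origin is asymptotically stable for the sampled trajectories that satisfy $|e|\le\sigma|F(x)|$ at all times.*

*(c) For every loop in $\mathcal L_\nu(g)$ there is $\tau>0$ such that the origin is asymptotically stable under the delays bounded by $\tau$.*

*(d) For every loop in $\mathcal L_\nu(g)$ there are arbitrarily small $\tau>0$ such that the origin is asymptotically stable under $\mathcal S(\tau,\alpha)$.*

*For $\nu=0$ they are also equivalent to:*

*(e) The plant of every loop in $\mathcal L_0(g)$ is stabilizable at a bounded update rate.*

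*When (b) holds, it applies in particular to the rule (6), whose inter-event times have a uniform positive lower bound near the origin.*

Statement (b) describes the rule (6) with early updates allowed. This is the kind of guarantee that threshold-based Lyapunov arguments, such as those of [1] and [2], provide.

## IV. Event-triggered Control

In this section we prove that (a) implies the other statements. The idea is that a trajectory either converges exponentially or enters an invariant region in which its distance from the center manifold is small compared with $|g(y)|$. In that region, $y$ solves (3).

**Proposition 1.** *Consider a loop in $\mathcal L_\nu(g)$, where $g$ satisfies the angle condition of order $\nu$. There are $\sigma,\mu>0$, and for each small $r>0$ there is $\delta>0$, such that the following holds. Let $\eta\ge0$ and $|x(0)|+\eta<\delta$. If a solution of (5) satisfies*
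$$|e(t)|\le\sigma|F(x(t))|+\eta\,\mathrm e^{-4\mu t} \tag{7}$$
*as long as it remains in $\mathcal B_r$, then it never leaves $\mathcal B_r$ and tends to the origin.*

*Proof.* Put $w=v-h(y)$. By (4), near the origin,
$$\dot y=g(y)+N_1,\qquad \dot w=A_Kw+N_2,\qquad |F(x)|\le C(|g(y)|+|w|),$$
where
$$|N_1|\le C(|x|+|e|)^\nu(|w|+|e|),\qquad |N_2|\le C|x||w|+C|e|. \tag{8}$$
For $\nu=1$, the extra factor is present because $\partial F_1/\partial v$ and $\partial f_1/\partial u$ are $C^1$ and vanish at the origin.

Choose $\mu>0$ so that $A_K+4\mu I$ is Hurwitz. The matrix $-A_1-\mu I$ is Hurwitz as well. Hence there are inner products with
$$\langle w,A_Kw\rangle_s\le-4\mu|w|_s^2,\qquad \langle p,A_1p\rangle_c\ge-\mu|p|_c^2 .$$
Set $G=|g(y)|_c$ and $W=|w|_s+M\eta\,\mathrm e^{-4\mu t}$, with $M$ a large constant. By (7),
$$|w|+|e|\le C(W+\sigma G). \tag{9}$$
We have $\frac{d}{dt}g(y)=Dg(y)(g(y)+N_1)$ and $Dg(y)=A_1+O(|y|)$. Thus, for small $\sigma$ and $r$, (7)–(9) give
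$$\dot W\le-3\mu W+C\sigma G,\qquad \dot G\ge-2\mu G-CW, \tag{10}$$
with $C$ independent of $\sigma$.

Take $\beta>0$ with $C\beta\le\mu/2$, and then $\sigma$ with $C\sigma\le\mu\beta/2$. By (10), $Z=W-\beta G$ satisfies $\dot Z\le-\frac52\mu Z$. So there is $t^*\in[0,\infty]$ such that $Z>0$ before $t^*$ and $Z\le0$ afterwards.

Before $t^*$ we have $G<W/\beta$, hence $\dot W\le-\frac52\mu W$ and $|\dot y|\le CW/\beta$. Therefore $|x(t)|\le C_\beta(|x(0)|+\eta)$ on this interval. If $t^*=\infty$, then $w\to0$ and $y$ converges to a zero of $g$. By (2), that zero is the origin.

After $t^*$, (9) gives $|w|+|e|\le C(\beta+\sigma)|g(y)|$. Hence $|x|+|e|\le C|y|$, and by (8),
$$|N_1|\le C(\beta+\sigma)|y|^\nu|g(y)|.$$
If $\beta$ and $\sigma$ were chosen small enough, $y$ solves (3) with the $\varepsilon$ of Lemma 1. Since $|x|\le C|y|$, both conclusions follow for small $\delta$. ∎

**Proposition 2.** *In Theorem 1, (a) implies (b) and (c), each of these implies (d), and for $\nu=0$, (d) implies (e). Near the origin, the inter-event times of (6) are at least*
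$$\tau_*=\frac1{2\ell}\ln\Big(1+\frac{2\ell\sigma}{1+\ell\sigma}\Big),$$
*where $\ell$ is a Lipschitz constant of $F$ such that also $|f(x,K(x+e))-F(x)|\le\ell|e|$.*

*Proof.* Proposition 1 with $\eta=0$ gives (b).

Next, put $F_i=|F(x(t_i))|$. Between updates, $|\dot e|\le F_i+2\ell|e|$ and $|F(x)|\ge F_i-\ell|e|$. For $t-t_i\le\tau_*$, the first inequality gives $(1+\ell\sigma)|e|\le\sigma F_i$. The second then gives $|e|\le\sigma|F(x)|$. This proves the bound on the inter-event times. It also shows that (b) covers all sequences with intervals at most $\tau_*$, so (b) implies (d).

Sampling is a particular delay, so (c) implies (d). Periodic sampling shows that (d) implies (e).

It remains to derive (c) from (a), which we do by a Halanay-type estimate. Let
$$E(t)=\max_{t-\tau\le s\le t}|x(s)-x(t)|,\qquad X=\max\{0,\,E-\sigma|F(x)|\}.$$
The delayed loop has the form (5) with $|e|\le E$, so $|\dot x|\le(1+\ell\sigma)|F(x)|+\ell X$. For $t\ge\tau$, integration yields
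$$E(t)\le\tau(1+\ell\sigma)\big(|F(x(t))|+\ell E(t)\big)+\tau\ell\max_{[t-\tau,t]}X .$$
For small $\tau$ this gives $X(t)\le\frac12\max_{[t-\tau,t]}X$. Consequently $X(t)\le2^{1-t/\tau}\max_{[0,\tau]}X$. By Gronwall's inequality, the last maximum is at most a constant times the norm of the initial history. If also $4\mu\tau\le\ln2$, then (7) holds and Proposition 1 applies. ∎

**Remark 1.** Suppose that (a) holds and that $f$ and $K$ are locally Lipschitz everywhere. Then (6) recovers any compact subset of the continuous-time region of attraction when $\sigma$ is small enough. Indeed, $|\dot x-F(x)|\le\ell\sigma|F(x)|$ on a compact sublevel set of a Lyapunov function for $F$. That function therefore decreases until the neighbourhood given by Proposition 1 is reached.

## V. Need for the Angle Condition

We now prove that (d) implies (a). The difficulty is that (3) allows perturbations in every direction, whereas the sampling error is almost parallel to $-\dot x$. We encode directions in the frequency of the jitter. A linear filter responds to each frequency with a different matrix, and sampling the output of the filter demodulates the response. Obtaining a drift from products of oscillations is a familiar idea from vibrational control [16].

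### A. A test loop

For $\nu=0$, let $\mathcal P=\mathbb R^k$ and $\Phi(y,p)=p$. For $\nu=1$, let $\mathcal P=\mathbb R^{k\times k}$ and $\Phi(y,p)=py$. Let $M_1,\dots,M_J:\mathbb R^k\to\mathcal P$ be the linear maps whose matrices have a single nonzero entry, equal to $\pm1$. Put $\kappa=k^{-3/2}$. By selecting the largest coordinates of $\xi,y,q\in\mathbb R^k$, we see that
$$|\Phi(y,M_jq)|\le|y|^\nu|q|,\qquad \min_j\langle\xi,\Phi(y,M_jq)\rangle\le-\kappa|\xi||y|^\nu|q|. \tag{11}$$

By interpolation, there is a real matrix polynomial $Q$ of degree at most $2J-1$ such that $H(s)=Q(s)/(s+1)^{2J+1}$ satisfies
$$sH(s)=M_j\quad\text{at } s=\pm j\sqrt{-1},\qquad j=1,\dots,J. \tag{12}$$
Let $(A_H,B_H,C_H)$ be a minimal realization of $H$. Then $C_HB_H=0$, and $|\mathrm e^{A_Ht}|\le C\mathrm e^{-t/2}$ for $t\ge0$. For $\lambda>0$, the *test loop* is
$$\begin{aligned}\dot y&=g(y)+\lambda\,\Phi(y,\,u_2-C_H\zeta),\\ \dot\zeta&=\lambda A_H\zeta+\lambda B_H(u_1-y),\end{aligned}\qquad\quad u_1=y,\quad u_2=C_H\zeta. \tag{13}$$

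Its closed loop is $\dot y=g(y)$, $\dot\zeta=\lambda A_H\zeta$, and it belongs to $\mathcal L_\nu(g)$. The controller is linear, and the plant adds only linear and bilinear terms to $g$. For $\nu=1$, a linear change of variables removes the term $\lambda B_Hy$. The loop then has exactly the form studied in [1], including controllability of the noncritical part.

### B. Jitter reproduces every solution of the inclusion

**Proposition 3.** *Let $g,\nu,\alpha$ be as in Theorem 1. There are $\lambda,\tau_0>0$ with the following property. If the origin of (13) is asymptotically stable under $\mathcal S(\tau,\alpha)$ for one $\tau\le\tau_0$, then $g$ satisfies the angle condition of order $\nu$. If $Dg(0)=0$, one can take $\lambda=1$.*

*Proof.* Rescaling time replaces $\lambda$ by $1$ and $g$ by $g/\lambda$, which does not affect (2). So we take $\lambda=1$ and assume that $g$ has a Lipschitz constant $L\le1/8$, as small as we need, on a ball $\mathcal B_{r_0}$ with $r_0\le1$. If $Dg(0)=0$, shrinking $r_0$ achieves this. Extend $g$ to $\mathbb R^k$ by composing it with the projection onto $\mathcal B_{r_0}$.

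Let $\gamma$ solve (3) with $\varepsilon=\tau^3$ and with $\gamma(0)\neq0$ small. Start (13) at $y(0)=\gamma(0)$, $\zeta(0)=0$. By hypothesis, $y$ remains in $\mathcal B_{r_0/2}$ and tends to zero for every sequence in $\mathcal S(\tau,\alpha)$. In particular, $g(y(0))\ne0$. We construct a sequence for which $|y-\gamma|\le|y|/2$ at all times. The origin is then asymptotically stable for (3), and Lemma 1 completes the proof.

Write $e_1=y(t_i)-y(t)$ and $e_2=C_H(\zeta(t_i)-\zeta(t))$, so that
$$\dot y=g(y)+\Phi(y,e_2),\qquad\dot\zeta=A_H\zeta+B_He_1 .$$
In this proof, $C$ depends only on $k$ and $\nu$.

*Step 1: bounds for all sequences.* Put $G=|g(y)|$. As long as $|\dot y|\le2G$, we have $G(s)\le\mathrm e^{|t-s|/4}G(t)$, and hence $|e_1|\le C\tau G$. Variation of constants and the identity $\frac d{dt}C_H\zeta=C_HA_H\zeta$ give
$$|\zeta|+|\dot\zeta|\le C\tau G,\qquad|e_2|\le C\tau^2G,\qquad|\dot y-g(y)|\le C\tau^2|y|^\nu G. \tag{14}$$
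For small $\tau$ the last bound is less than $G/2$. By continuation, (14) holds for all $t\ge0$.

*Step 2: the effect of one frequency.* Let $T$ be a multiple of $2\pi$, to be fixed below. At each time $mT$ we choose $j=j_m\in\{1,\dots,J\}$ and set
$$t_{i+1}=t_i+\tau(1+\alpha\cos jt_i)\qquad\text{for } t_i\in I_m=[mT,(m+1)T).$$
Let
$$y_m=y(mT),\qquad g_m=g(y_m),\qquad S_m=\tau^2|y_m|^\nu|g_m|.$$
The symbol $o(1)$ denotes quantities that tend to zero as $(L,\tau)\to0$ with $T$ fixed, uniformly in $m$, in the indices chosen and in $\gamma$. By (14) and $|g_m|\le L|y_m|$, at all times within $2\tau$ of $I_m$,
$$y=y_m+o(1)|y_m|,\qquad g(y)=g_m+o(1)|g_m|,\qquad\dot y=g_m+o(1)|g_m|. \tag{15}$$
In particular, $S_{m+1}=(1+o(1))S_m$.

Let $a(t)=(t-t_i)/\tau\in[0,2]$ be the normalized age of the sample, and let $\bar a(t)=\frac12(1+\alpha\cos jt)$. The mean of $a$ over a sampling interval starting at $t_i\in I_m$ is exactly $\bar a(t_i)$. Hence the primitive of $a-\bar a$ is $o(1)$ on $I_m$. Integrating by parts, we may replace $a$ by $\bar a$, with error $o(1)$, in integrals against functions bounded in $C^1$.

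By (15), $e_1=-\tau a\,(g_m+o(1)|g_m|)$. The transfer function from $e_1$ to $C_HA_H\zeta$ is $sH(s)$. It vanishes at $s=0$ and satisfies (12). Its steady-state response to $\bar a\,g_m$ is therefore $\frac\alpha2\cos(jt)M_jg_m$. Using (14) to bound $\zeta(mT)$, we obtain on $I_m$
$$\Big|C_HA_H\zeta(t)+\frac{\tau\alpha}2\cos(jt)M_jg_m\Big|\le\tau\big(C\mathrm e^{-(t-mT)/2}+o(1)\big)|g_m| .$$
By (14), we also have $e_2=-\tau a\,C_HA_H\zeta+O(\tau^3|g_m|)$. Finally,
$$\int_{I_m}\bar a(t)\,\frac\alpha2\cos jt\,dt=\frac{\alpha^2T}8\triangleq\beta .$$
These three facts and (15) yield
$$\Big|\int_{I_m}\Phi(y,e_2)\,dt-\beta\tau^2\Phi(y_m,M_jg_m)\Big|\le(C_1+o(1))S_m, \tag{16}$$
where $C_1$ does not depend on $T$.

*Step 3: tracking.* Fix $T$ so that $C_1\le\kappa\beta/8$, and put $R=2\beta/\kappa$. Let $\xi=y-\gamma$ and $\xi_m=\xi(mT)$. We show by induction that the indices can be chosen so that $|\xi_m|\le RS_m$. This holds for $m=0$. Assume that it holds for $m$.

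As long as $|\xi|\le|g_m|$ on $I_m$, (15) gives $|\gamma|\le2|y_m|$ and $|g(\gamma)|\le2|g_m|$. Thus $|\dot\gamma-g(\gamma)|\le4\tau S_m$, and $|\dot\xi|\le L|\xi|+CS_m$ by (14). It follows that $|\xi|\le C_TS_m$. This is less than $|g_m|$ for small $\tau$, so these bounds hold throughout $I_m$.

The terms $g(y)-g(\gamma)$ and $\dot\gamma-g(\gamma)$ therefore contribute $o(1)S_m$ to the increment of $\xi$. By (16), for small $L$ and $\tau$,
$$|\xi_{m+1}|\le\big|\xi_m+\beta\tau^2\Phi(y_m,M_jg_m)\big|+\tfrac14\kappa\beta S_m .$$
Choose $j$ to attain the minimum in (11) for $(\xi_m,y_m,g_m)$. The square of the first term is then at most
$$|\xi_m|^2-2\kappa\beta S_m|\xi_m|+\beta^2S_m^2\le\max\{\beta^2,\,R^2-3\beta^2\}\,S_m^2\le\big(R-\tfrac12\kappa\beta\big)^2S_m^2 .$$
The first inequality uses convexity in $|\xi_m|\in[0,RS_m]$. Hence
$$|\xi_{m+1}|\le(R-\tfrac14\kappa\beta)S_m\le RS_{m+1},$$
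which closes the induction.

On every $I_m$ we now have $|\xi|\le|g_m|\le L|y_m|\le|y|/2$, as required. All the smallness requirements on $L$ and $\tau$ depend only on $k$, $\nu$ and $\alpha$. ∎

**Remark 2.** The test loop is as smooth as $g$. If $g$ is analytic or polynomial, then (a)–(d) remain equivalent when only analytic or polynomial loops, respectively, are admitted.

## VI. Stabilization with Arbitrary Piecewise Constant Inputs

Proposition 3 leaves room for a design that chooses its update times carefully or changes the controller. For Lipschitz plants, we now exclude both possibilities.

**Proposition 4.** *Let $g$ be as in Theorem 1 and suppose that it violates the angle condition of order 0. Then $\mathcal L_0(g)$ contains a loop whose plant is not stabilizable at a bounded update rate.*

If the origin is not asymptotically stable for $g$, the plant $f(y,u)=g(y)$ will do. So we assume that it is. After rescaling time and extending $g$ from a small ball as before, $g$ is 1-Lipschitz on $\mathbb R^k$ and vanishes only at the origin. In this section, $C$ depends only on $k$.

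We first find curves that witness the failure of the angle condition and have tubes free of self-intersections. We then build a plant that traps the state in these tubes.

### A. Separated curves

An *$\varepsilon$-curve* is a nonzero solution of (3) with $\nu=0$ and $\varepsilon\le1/100$. It never meets the origin, and $|\frac d{dt}\ln|g(\gamma)||\le1.01$ along it. It follows that, for $|t-s|\le1/10$,
$$\begin{aligned}|\dot\gamma(t)-g(\gamma(s))|&\le2(\varepsilon+|t-s|)\,|g(\gamma(s))|,\\ |\gamma(t)-\gamma(s)|&\ge\tfrac34|t-s|\,|g(\gamma(s))|.\end{aligned} \tag{17}$$

A curve $\Gamma$ defined on $\mathbb R$ is *$\rho$-separated* if
$$|\Gamma(t)-\Gamma(s)|\le4\rho|g(\Gamma(s))|\quad\Longrightarrow\quad|t-s|\le6\rho .$$
When $\Gamma$ is periodic, $t-s$ is taken modulo the period. The choice of a return in the next proof is in the spirit of Pugh's closing lemma [17].

**Lemma 2.** *For every $r>0$ and every sufficiently small $\rho>0$, there is a $\rho$-separated $5000\rho$-curve $\Gamma:\mathbb R\to\mathcal B_r$ that is either periodic or tends to the origin as $t\to\pm\infty$.*

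*Proof.* Let $U\subset\mathcal B_{r/2}$ be a compact sublevel set of a smooth strict Lyapunov function for $g$. Choose $\varepsilon\le\rho$ so small that $U$ is positively invariant for (3).

There is an $\varepsilon$-curve $\gamma:\mathbb R\to U$. Otherwise, the Arzelà–Ascoli theorem, applied to time shifts, shows that the solutions starting in $U$ tend to zero uniformly. Together with $|y(t)|\le\mathrm e^{2t}|y(0)|$, this gives asymptotic stability for (3), contrary to Lemma 1.

Call $(s,t)$ a *return* of length $t-s$ if
$$t-s\ge\tfrac1{10}\quad\text{and}\quad|\gamma(t)-\gamma(s)|\le40\rho|g(\gamma(s))|.$$
If there is no return, $\gamma$ has no nonzero limit point as $t\to\pm\infty$, and it is $\rho$-separated by (17). We then take $\Gamma=\gamma$.

Otherwise, choose a return whose length $P$ exceeds the infimum of all lengths by less than $1/10$. Shift time so that it is $(0,P)$. Put $G_0=|g(\gamma(0))|$ and $\Delta=\gamma(0)-\gamma(P)$, so that $|\Delta|\le40\rho G_0$. Define
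$$\Gamma(t)=\gamma(t)+\psi(t)\Delta,\qquad\psi(t)=\max\{0,\,1-100(P-t)\},\qquad0\le t\le P,$$
and extend $\Gamma$ periodically.

On the window $I=[P-\frac1{100},P]$, the values of $|g|$ at $\gamma(t)$, $\gamma(t-P)$ and $\Gamma(t)$ lie between $0.98G_0$ and $1.02G_0$. There,
$$|\dot\Gamma-g(\Gamma)|\le1.02\rho G_0+101|\Delta|\le5000\rho|g(\Gamma)|.$$
So $\Gamma$ is a $5000\rho$-curve, and it lies in $\mathcal B_r$.

By Gronwall's inequality, $|\gamma(t-P)-\gamma(t)-\Delta|\le\rho G_0$ on $I$. For $t\in[0,P]$, put $t'=t$ if $\psi(t)\le\frac12$ and $t'=t-P$ otherwise. Then $\Gamma(t)=\gamma(t')$ outside $I$, and $|\Gamma(t)-\gamma(t')|\le21\rho G_0$ on $I$.

Let $s,t\in[0,P]$ satisfy $|\Gamma(t)-\Gamma(s)|\le4\rho|g(\Gamma(s))|$, and suppose that their distance modulo $P$ exceeds $1/10$. At most one of them lies in $I$, and $\frac1{10}<|t'-s'|<P-\frac1{10}$. If neither lies in $I$, then $s'$ and $t'$ form a return. If one does, then $|\gamma(t')-\gamma(s')|\le26\rho G_0$ and $|g|\ge0.9G_0$ at both points, so they again form a return. This contradicts the choice of $P$. Hence the distance is at most $1/10$, and by (17) it is at most $6\rho$. ∎

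### B. A Lipschitz field that attracts to the curve

For $\Gamma$ as in Lemma 2, let
$$D(y)=\operatorname{dist}(y,\Gamma(\mathbb R)),\qquad\mathcal T=\{y\ne0:\ D(y)\le\rho|g(y)|\}.$$
On the tube $\mathcal T$ we have $D(y)<|y|$, so the distance is attained. Select a nearest point $\Gamma(s(y))$ and put $q(y)=y-\Gamma(s(y))$.

**Lemma 3.** *For small $\rho$ there is a $C$-Lipschitz map $b:\mathbb R^k\to\mathbb R^k$ with $|b|\le C\rho|g|$ everywhere and $|b-q|\le C\rho^2|g|$ on $\mathcal T$.*

*Proof.* We claim that, for $y,y'\in\mathcal T$,
$$|q(y)-q(y')|\le3|y-y'|+C\rho^2|g(y)|. \tag{18}$$
If $|y-y'|\ge\rho|g(y)|$, this follows from $|q|\le\rho|g|$.

Otherwise, the nearest points $p$ and $p'$ satisfy $|p-p'|\le4\rho|g(p)|$, so their parameters differ by at most $6\rho$. We may assume $p\ne p'$. By (17), the unit vector $\mathbf n$ along $p-p'$ is within $C\rho$ of the directions of $g(p)$ and $g(p')$, up to sign.

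Since $p$ is a nearest point, moving along $\Gamma$ in both directions and using (17) gives $|\langle q(y),g(p)\rangle|\le C\rho|q(y)||g(p)|$. The same holds at $p'$. Therefore
$$|p-p'|=\langle\mathbf n,y-y'\rangle-\langle\mathbf n,q(y)-q(y')\rangle\le|y-y'|+C\rho^2|g(y)|,$$
which proves (18).

Now apply McShane's formula [18] to each coordinate:
$$\tilde b_j(y)=\inf_{y'\in\mathcal T}\big(q_j(y')+3|y-y'|\big).$$
By (18), $\tilde b_j$ is finite, 3-Lipschitz, and within $C\rho^2|g|$ of $q_j$ on $\mathcal T$. Let $b_j$ be $\tilde b_j$ clipped to $[-\rho|g|,\rho|g|]$. Clipping preserves these properties because $|q_j|\le\rho|g|$. ∎

### C. Proof of Proposition 4

*The plant.* Choose small numbers $\rho_m>0$ with $\rho_{m+1}\le\rho_m/10$. Let $\Gamma_m\subset\mathcal B_{1/m}$ and $b_m$ be given by Lemmas 2 and 3. Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, equal to 1 on $[\frac12,\frac32]$ and zero outside $(\frac14,2)$.

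The state is $(y;z)\in\mathbb R^{k+1}$ and the input is $u\in\mathbb R^k$. With a gain $\Lambda$ to be fixed below, define
$$\begin{pmatrix}\dot y\\ \dot z\end{pmatrix}=\begin{pmatrix}g(y)\\-z\end{pmatrix}-\Lambda\sum_{m\ge1}\theta_m\,\chi\Big(\frac z{\rho_m|g(y)|}\Big)\begin{pmatrix}b_m(y)\\ z-\rho_m|g(y)|\end{pmatrix}, \tag{19}$$
where
$$\theta_m=\min\Big\{1,\frac{|u-y|}{\rho_m|g(y)|}\Big\}$$
and the sum is zero at $y=0$. The ratio $z/|g(y)|$ selects a curve, and at most one summand is nonzero at any point.

On the support of the $m$th summand, the scalar factors have local Lipschitz constants at most $C/(\rho_m|g(y)|)$. The vector factor is $C$-Lipschitz and has norm at most $C\rho_m|g(y)|$. Thus the summands are continuous at $y=0$ and Lipschitz uniformly in $m$. Since they are nonzero on disjoint sets, the plant is Lipschitz.

The controller $u=y$ gives $\dot y=g(y)$, $\dot z=-z$. The loop therefore belongs to $\mathcal L_0(g)$.

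*Trapping.* Fix $N$. Take $m$ large, depending on $N$, and drop this index. Apply any piecewise constant input with at most $N$ updates per unit time, starting from
$$y(0)=\Gamma(s_0),\qquad z(0)=\rho|g(y(0))|. \tag{20}$$
We claim that the quantities
$$\xi_1=\frac{D(y)}{\rho|g(y)|},\qquad\xi_2=\Big|\frac z{\rho|g(y)|}-1\Big|$$
remain below $1/2$.

While both are at most $1/2$, we have $y\in\mathcal T$ and $\chi=1$, and $y$ is a $C\Lambda\rho$-curve. Compare $y(t+\delta)$ with $\Gamma(s(y(t))+\delta)$ and let $\delta\downarrow0$. By (17) and Lemma 3,
$$\dot D\le D+C\rho|g(y)|-\Lambda\theta\big(D-C\rho^2|g(y)|\big).$$
We combine this, and the equation for $z$, with $|\frac d{dt}\ln|g(y)||\le2$. Provided that $\Lambda\rho$ is small, we obtain
$$\dot\xi_j\le C_2-\Lambda\theta\xi_j\le C_2-\Lambda\xi_j+\tfrac12\Lambda(1-\theta),\qquad j=1,2, \tag{21}$$
where $C_2$ depends only on $k$. Fix $\Lambda=4C_2$.

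Consider an interval of length at most $1/10$ on which $u$ is constant. If $\theta<1$ at two of its times $s$ and $t$, then $y(s)$ and $y(t)$ are both close to $u$, and $|y(t)-y(s)|\le2.2\rho|g(y(s))|$. By (17), $|t-s|\le3\rho$. Hence the integral of $1-\theta$ over any interval of length $1/10$ is at most $3(N+1)\rho$, whatever the input values are.

Since $\xi_j(0)=0$, (21) gives, for large $m$,
$$\xi_j(t)\le\frac14+\frac{3\Lambda(N+1)\rho}{2(1-\mathrm e^{-\Lambda/10})}<\frac12 .$$
This proves the claim.

*Conclusion.* Suppose first that infinitely many $\Gamma_m$ are periodic. Their tubes are bounded away from the origin. The states (20) have norm at most $2/m$, and for large $m$ they cannot be steered to the origin.

Otherwise, take a large $m$ for which $\Gamma$ tends to the origin at both ends. Let $s=s(y(t))$. Applying (17) to $y$ and to $\Gamma$, we find
$$|y(t+7\rho)-\Gamma(s+7\rho)|\le\big(\tfrac12+C\rho\big)\rho\,|g(\Gamma(s+7\rho))|.$$
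The point of $\Gamma$ nearest to $y(t+7\rho)$ is thus within $2\rho|g(\Gamma(s+7\rho))|$ of $\Gamma(s+7\rho)$. By separation,
$$s(y(t+7\rho))\in[s+\rho,\;s+13\rho].$$
If $s_0<0$, the parameter $s(y(t))$ must therefore visit $[0,13\rho]$. At that time $|y|\ge|\Gamma(0)|/2$. As $s_0\to-\infty$, the states (20) tend to the origin, so Definition 4 fails for $r<|\Gamma(0)|/2$.

In both cases $N$ was arbitrary. ∎

Propositions 2, 3 and 4 together prove Theorem 1.

## VII. Examples

### A. Example 1: fields that satisfy the condition of order 0

The condition holds in each of the following cases.

1. The field satisfies (1). Take $V=|y|^2$.
2. The center manifold is one-dimensional and the reduced system is asymptotically stable, however degenerate it is. Take $V=y^2$.
3. We have $g=g_p+o(|y|^p)$, where $g_p$ is an asymptotically stable homogeneous polynomial field of degree $p$. Take for $V$ a homogeneous $C^1$ strict Lyapunov function of $g_p$, which exists by [19].
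4. We have $g=-\nabla V$, where the origin is a strict minimum and an isolated critical point of $V$. An instance is $g=(-y_1^3;-y_2^5)$, which violates (1).

By the first case, asymptotic stability with a minimum inter-event time is attainable under (1) for every controller structure. The second case covers all three examples of [1], including the mobile inverted pendulum.

The condition of order 0 forces $A_1=0$. Otherwise, $(I+\delta A_1^\top)g$ is a selection of (3) for small $\delta>0$. Its linearization has trace $\delta|A_1|^2>0$, so it is unstable.

### B. Example 2: stable reduced dynamics that violate both conditions

Let $y\in\mathbb R^2$ and $y^\perp=(-y_2;y_1)$. For $l\in\{0,1\}$, consider
$$g(y)=|y|^{2l}\,y^\perp-|y|^{2l+2}\,y .$$
The origin is asymptotically stable. However, the circular motions $\dot y=|y|^{2l}y^\perp$ of radius at most $\varepsilon$ solve (3) with $\nu=1$. By Lemma 1, both angle conditions fail.

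For any prescribed $\alpha$, (13) is then a polynomial plant with a stabilizing linear controller that loses asymptotic stability under $\mathcal S(\tau,\alpha)$ for every small $\tau$. The case $l=0$ is the Hopf normal form. The case $l=1$ shows that the Reduction Theorem can fail under fast aperiodic sampling even when $A_1=0$.

### C. Example 3: oscillatory modes that satisfy the condition of order 1

With $r=(y_2^2+y_3^2)^{1/2}$, let
$$g(y)=\big(r^2-y_1^3;\ -y_3-y_1y_2;\ y_2-y_1y_3\big).$$
Here $A_1\ne0$, so the condition of order 0 fails.

Write $(y_1,r)=R(-\cos\varphi,\sin\varphi)$ with $\varphi\in[0,\pi]$. Along $g$, we have $\dot R=-y_1^4/R$ and $\dot\varphi=r-ry_1^3/R^2$. The function $U=\ln R-\varphi$ has local Lipschitz constant at most $2/R$. Near the origin, $|g|\le C(r+|y_1|^3)$ and $|y_1|^3\le r+2y_1^4/R^2$. Along (3) with $\nu=1$, we therefore get
$$\dot U\le-\big(\tfrac12-C\varepsilon\big)\big(r+y_1^4/R^2\big).$$
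Since $\mathrm e^{-\pi}R\le\mathrm e^U\le R$, the inclusion is asymptotically stable for small $\varepsilon$.

Thus the rule (6) works for every loop in $\mathcal L_1(g)$, while $\mathcal L_0(g)$ contains a plant that cannot be stabilized at any bounded update rate. The two orders in Theorem 1 are distinct.

## VIII. Conclusions

We characterized the reduced dynamics that guarantee local asymptotic stability under event-triggered control with early updates allowed, under fast sampling with jitter, and under small delays. The same angle condition governs all three. When it holds, one rule provides a minimum inter-event time without using the center manifold or restricting the controller structure. For Lipschitz plants, the condition of order 0 also decides whether every plant with the given reduced dynamics can be stabilized at a bounded update rate. In this worst-case sense, redesign stabilizes no more reduced dynamics than emulation does.

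The necessity statements concern classes of loops, and a particular loop may tolerate sampling without the angle condition. The plant of Section VI is only Lipschitz. The exact criterion for smooth plants, when the update times can be set without any jitter, remains open.
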